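# Majority Duels: a short proof of the speed-up for a network of bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ players, activated at random, look for an $\epsilon$-optimal arm among $K$ arms. Rewards lie in $[0,1]$, and their means do not depend on the player. The main theorem of Féraud (2016) asserts that $2N(K-1)\lceil\log_2K\rceil$ transmitted bits give a speed-up of order $N/(1+\ln K)$. We show that the algorithm named in that theorem, Distributed Median Elimination, does not have this speed-up. We then prove all the bounds of the theorem for a simpler algorithm, in which the players use private coins and compare two arms by a majority of local majorities. The proof consists of one elementary inequality, one count and one union bound. The algorithm transmits at most $2N(K-1)$ bits and always stops within $105K\epsilon^{-2}\ln(K/\delta)$ draws, where $\delta$ is the failure probability. Arranging the comparisons as a knockout tournament gives a speed-up of order $N$.

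**Keywords:** distributed algorithm, multi-armed bandits, best arm identification, majority vote, communication cost.

## 1 Introduction

### 1.1 Motivation

When a service is optimized at the edge of a mobile network, each edge server sees only its own users, and it does not decide when they appear. Pooling the observations speeds up learning, but it loads the core network and exposes personal data. Féraud [7] modeled this situation as a best arm identification task with randomly activated players, in which communication is counted in bits.

The main result of that paper, its Theorem 2, combines three guarantees when all players are counted as active:

- **(A)** an $\epsilon$-optimal arm is found with probability at least $1-\delta$;
- **(B)** at most $2N(K-1)\lceil\log_2K\rceil$ bits are transmitted;
- **(C)** the speed-up over isolated players is at least of order $N/(1+\ln K)$, because $\mathcal O\big(\frac{K}{N\epsilon^2}\ln\frac K\delta\big)$ pulls per player suffice.

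Its Theorems 3 and 4 give corresponding bounds on the total number of draws. Our aim is a short and complete proof that these guarantees can be met together.

### 1.2 Related works

For one player, Median Elimination [4] uses of the order of $K\epsilon^{-2}\ln(2/\delta)$ pulls, which is optimal for small $\epsilon$ and $\delta$ [14]. For synchronized players, the number of communication rounds is studied in [10, 15], and the number of transmitted words in [11].

The closest works are [7] and its successor [8]. In both, each player runs a complete identification algorithm and votes against the arms it rejects. The argument of [7] combines the analysis of Median Elimination, an analysis of the vote, and a tail estimate for the waiting times. For uniform players, the bound stated in [8] has an additional term of order $N^2\ln(1/\delta)$. The asynchronous algorithm of [16] is nearly sample optimal and, like ours, limits the number of unreported samples. It makes $\tilde{\mathcal O}(NK)$ exchanges of real vectors. The algorithms of [13] receive one bit for every pull. We know of no earlier valid proof of (A)–(C) in the setting of [7].

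Our ingredients have earlier sources.

- Keeping a champion until a challenger clearly beats it is the Seq-Eliminate scheme of [5]. The knockout tournament is analyzed in [6], and we run it with the schedule of [4].
- Rounding a bounded reward to a random bit is standard; see [1].
- Sending the sign of a local average is used for Gaussian mean estimation in [3], and with a majority vote for optimization in [2].
- The polynomials of Lemma 1 are those of Condorcet's jury theorem. The inequality they satisfy is known from iterations for the matrix sign function [12], [9, Chapter 5]. We prove it here.

### 1.3 Our contribution

Read as a statement about Distributed Median Elimination, Theorem 2 of [7] is false: the speed-up of that algorithm stays bounded as $N$ grows (Proposition 1). Any proof of (A)–(C) therefore has to change the algorithm.

Section 3 proves (A)–(C) for an algorithm that we call Majority Duels. We keep the assumptions of [7], namely bounded rewards with means common to all players, and we let the players toss private coins. No relation between $N$, $K$, $\epsilon$ and $\delta$ is required. Three observations keep the proof short.

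1. A majority of $2a-1$ independent signs has variance at most the $a$-th power of the variance of one sign. This inequality handles both the players and the server, so no other concentration bound is needed.
2. The server can accept the first votes that arrive, whoever sends them. A count then replaces the analysis of waiting times, and the distribution of players need not be known.
3. A single pass over the arms suffices, with no medians and no schedule of accuracies.

The same proof gives the bounds of Theorems 3 and 4 of [7] for the new algorithm. Section 4, which is not needed for (A)–(C), removes the logarithmic loss from the speed-up.

## 2 Problem setting

There are $N\ge1$ players, one server and $K\ge2$ arms. Fix $\epsilon\in(0,1)$ and $\delta\in(0,1]$. At each step a pair $(\mathbf y,n)$ is drawn from a distribution $P$, independently of the past. Here $n$ is the active player and $\mathbf y\in[0,1]^K$ is the vector of rewards.

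The active player reads the downward messages sent since its last draw, plays one arm $k$, and observes $y_k$. It may then send an upward message to the server. The server may answer with a downward message, which is addressed to all players. Players may toss private coins. Our algorithms stop when the last downward message is sent, and every player drawn afterwards plays the output arm.

**Assumption 1 (common means).** For each arm $k$, the mean $\mu_k=\mathbb E[y_k\mid n]$ is the same for all players $n$.

**Assumption 2 (binary code).** Messages are binary words. An upward bit is counted once, and a downward bit $N$ times.

**Definition 1.** An arm $k$ is *$\epsilon$-optimal* if $\mu_k\ge\max_j\mu_j-\epsilon$.

For $\gamma>0$, let $\mathcal N_\gamma=\{n:P(n)\ge\gamma\}$ and $N_\gamma=|\mathcal N_\gamma|$. We consider only values of $\gamma$ with $N_\gamma\ge1$. Note that $\gamma N_\gamma\le1$.

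**Definition 2.** The *number of pulls per player* $t_{N_\gamma}$ is the worst-case total number of pulls made by the players of $\mathcal N_\gamma$ until the algorithm stops, divided by $N_\gamma$.

In particular, the algorithm has stopped once each of these players has been drawn $t_{N_\gamma}$ times. As in [7], the benchmark is the cost of Median Elimination on one player. Its absolute constant plays no role, so we set
$$t^*=\frac K{\epsilon^2}\ln\frac2\delta .$$

**Definition 3.** Let $p_\gamma=\min_{n\in\mathcal N_\gamma}P(n)$. The *speed-up factor* is
$$S=\max_n\frac{t^*/P(n)}{t_{N_\gamma}/p_\gamma}.$$

The numerator is the time at which player $n$ has been drawn $t^*$ times in expectation. The denominator is the time at which each player of $\mathcal N_\gamma$ has been drawn at least $t_{N_\gamma}$ times in expectation. Choosing $n$ with $P(n)=p_\gamma$ gives
$$S\ge t^*/t_{N_\gamma},\qquad\text{with equality when }N_\gamma=N. \tag{1}$$

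The following lower bound explains why we change the algorithm. It is not used afterwards.

**Proposition 1.** *With $N_\gamma=N$, Distributed Median Elimination [7, Algorithms 2 and 3] never stops in fewer than $32NK\epsilon^{-2}\ln(6K)$ draws. Hence, for every $N$, its speed-up factor is at most $\ln(2/\delta)/(32\ln(6K))$.*

*Proof.* In that algorithm, a player ends its first epoch only after pulling each remaining arm at least $4\epsilon_1^{-2}\ln(3K/\eta_1)$ times, where $\epsilon_1=\epsilon/4$ and $\eta_1=\delta^{2/N}/2\le1/2$. Until the first downward message, all $K$ arms remain. During this period, a player therefore needs at least $64K\epsilon^{-2}\ln(6K)$ pulls before it rejects an arm or sends a message.

The first downward message requires messages from at least $N/2$ distinct players. Stopping without a downward message requires every player to have rejected an arm. In both cases, at least $N/2$ players have made that many pulls. The bound on $S$ follows from (1). ∎

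For fixed $K,\epsilon,\delta$, uniform players and $N\to\infty$, this contradicts Theorems 2 and 3 of [7]. The error is in the last step of Lemma 3 there. Substituting $\eta=\delta^{2/N}$ in $\ln(K/\eta)$ gives $\ln K+\frac2N\ln\frac1\delta$, and the first term is not divided by $N$.

## 3 Majority Duels

### 3.1 Algorithm description

A *duel* opposes a champion $c$ to a challenger $k$, with an accuracy $\epsilon\in(0,1)$ and a failure probability $\eta\in(0,1/2]$. Set
$$L=\Big\lceil\frac9{\epsilon^2}\ln\frac1\eta\Big\rceil,\qquad b=\min\{L,\lceil N/2\rceil\},\qquad a=\lceil L/b\rceil .$$
Each pull produces a *ballot* in $\{-1,+1\}$. A *vote* is the majority of $2a-1$ ballots of one player. The *verdict* is the majority of $2b-1$ votes.

> **Algorithm 1: Duel$(c,k,\epsilon,\eta)$**
>
> Every player starts with no ballots. At each draw:
>
> 1. The active player tosses a fair coin. On heads it plays $k$ and sets $w=y_k$. On tails it plays $c$ and sets $w=1-y_c$.
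> 2. It creates a ballot, equal to $+1$ with probability $2w/(2+\epsilon)$ and to $-1$ otherwise.
> 3. If it now holds $2a-1$ ballots, it sends their majority to the server and discards them.
> 4. If the server now holds $2b-1$ votes, it sends their majority to all players, and the duel ends. The winner is $k$ if this verdict is $+1$, and $c$ otherwise.

> **Algorithm 2: Majority Duels**
>
> 1. Set $c=1$.
> 2. For $k=2,\dots,K$, replace $c$ by the winner of Duel$(c,k,\epsilon,\delta/K)$.
> 3. Output $c$.

**Remark 1.** A player may vote several times in a duel, or not at all. The past verdicts determine the current pair $(c,k)$, so no arm index has to be sent.

We analyze in turn the output, the bits and the draws of one duel, and then deduce the theorem.

### 3.2 Analysis of the algorithm output

For an integer $a\ge1$, let $g_a(x)$ be the expected majority of $2a-1$ independent signs, each of mean $x\in[-1,1]$.

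**Lemma 1.** *The number $g_a(x)$ has the sign of $x$, and*
$$1-g_a(x)^2\le(1-x^2)^a .$$

*Proof.* Let $X_1,X_2,\dots$ be the signs and $D_r=X_1+\dots+X_r$, with $D_0=0$ and $\operatorname{sgn}0=0$. Put $z=1-x^2$ and $u_j=\binom{2j}{j}4^{-j}$, so that $\Pr(D_{2j}=0)=u_jz^j$.

The value of $\operatorname{sgn}D_r$ changes only when the walk enters or leaves $0$, and the change then equals the step taken. Entering $0$ at time $2j$ contributes nothing to its expectation, because by exchangeability
$$\mathbb E\big[X_{2j}\mathbf 1_{D_{2j}=0}\big]=\tfrac1{2j}\,\mathbb E\big[D_{2j}\mathbf 1_{D_{2j}=0}\big]=0 .$$
Leaving $0$ at time $2j+1$ contributes $x\Pr(D_{2j}=0)$, by independence. Therefore
$$g_a(x)=\mathbb E[\operatorname{sgn}D_{2a-1}]=x\sum_{j=0}^{a-1}u_jz^j ,$$
which has the sign of $x$.

The sum consists of the first $a$ terms of the binomial series of $(1-z)^{-1/2}$. Its square thus has coefficient $1$ in each degree below $a$, and nonnegative coefficients in the other degrees. Since $x^2=1-z$ and $0\le z\le1$,
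$$g_a(x)^2\ge(1-z)(1+z+\dots+z^{a-1})=1-z^a. \qquad∎$$

**Lemma 2.** *Whatever happened before the duel, with probability at least $1-\eta$ the winner $v$ of Duel$(c,k,\epsilon,\eta)$ satisfies*
$$\mu_v\ge\max\{\mu_c,\ \mu_k-\epsilon\}. \tag{2}$$

*Proof.* Condition on the history before the duel and on the whole sequence of active players. This fixes which ballots enter which vote, since the grouping depends only on counts. The ballots are then independent. By Assumption 1, $\mathbb E[w]=(1+\mu_k-\mu_c)/2$ at every draw, so every ballot has mean
$$x=\frac{2(\mu_k-\mu_c)-\epsilon}{2+\epsilon}.$$
The votes use disjoint sets of ballots, so they are independent with mean $g_a(x)$. The verdict has mean $g=g_b(g_a(x))$.

If $0\le\mu_k-\mu_c\le\epsilon$, both arms satisfy (2). Otherwise $|x|\ge\epsilon/3$, and (2) holds whenever the verdict has the sign of $x$. By Lemma 1 applied twice, $g$ has the sign of $x$, and the opposite verdict has probability
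$$\frac{1-|g|}2\le1-g^2\le\big(1-g_a(x)^2\big)^b\le(1-x^2)^{ab}\le e^{-L\epsilon^2/9}\le\eta ,$$
where we used $ab\ge L$. ∎

### 3.3 Analysis of the numbers of transmitted bits and of draws

**Lemma 3.** *For every sequence of active players, a duel transmits at most $2N$ bits and ends within $105\,\epsilon^{-2}\ln(1/\eta)$ draws.*

*Proof.* The votes cost $2b-1\le N$ bits, and the verdict costs $N$ bits.

Each draw creates one ballot. After any step of the duel, at most $(2b-1)(2a-1)$ ballots have been used in votes, and each player holds at most $2a-2$ others. By the choice of $b$, either $a=1$ or $N\le2b$. In both cases the number of draws is at most
$$2b(2a-1)+2b(2a-2)=8b(a-1)+2b\le10L,$$
because $b(a-1)\le L$ and $b\le L$. Finally, $10L\le105\,\epsilon^{-2}\ln(1/\eta)$, since $\epsilon^{-2}\ln(1/\eta)\ge\ln2>2/3$. ∎

### 3.4 Analysis of the speed-up factor

**Theorem 1.** *Let $N\ge1$, $K\ge2$, $\epsilon\in(0,1)$ and $\delta\in(0,1]$. Under Assumptions 1 and 2, for any distribution of players, Majority Duels*

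1. *outputs an $\epsilon$-optimal arm with probability at least $1-\delta$;*
2. *always transmits at most $2N(K-1)$ bits;*
3. *always stops within $T=105\,K\epsilon^{-2}\ln(K/\delta)$ draws;*
4. *satisfies $t_{N_\gamma}\le T/N_\gamma$ and $S\ge N_\gamma/(105\log_2K)$.*

*In particular, (A), (B) and (C) hold when $N_\gamma=N$.*

*Proof.* By Lemma 2 and the union bound, all $K-1$ duels satisfy (2) with probability at least $1-\delta$. On this event the mean of the champion never decreases. It starts at $\mu_1$, and it is at least $\mu_k-\epsilon$ after the duel with challenger $k$. The last champion is therefore $\epsilon$-optimal.

Summing Lemma 3 over the duels gives items 2 and 3. Item 3 gives $t_{N_\gamma}\le T/N_\gamma$, and then (1) gives
$$S\ge\frac{N_\gamma t^*}{T}=\frac{N_\gamma\ln(2/\delta)}{105\ln(K/\delta)}\ge\frac{N_\gamma}{105\log_2K}. \qquad∎$$

**Remark 2.** In [7], every message is the index of an arm. If each vote and each verdict is written as the index of the arm it rejects, item 2 becomes exactly the budget $2N(K-1)\lceil\log_2K\rceil$ of (B).

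**Remark 3.** Since $\gamma N_\gamma\le1$, item 3 gives
$$T\le105\,\frac{K}{\epsilon^2\gamma N_\gamma}\ln\frac{KN_\gamma}\delta$$
for all $\gamma$ simultaneously. Majority Duels thus also meets the bounds of Theorems 3 and 4 of [7], without knowing $N_\gamma$ and without running parallel instances.

**Remark 4.** The speed-up also holds in elapsed time. Some player has $P(n)\le1/N$ and needs at least $Nt^*$ steps on average to make $t^*$ pulls, whereas the network needs at most $T$ steps. Rounding $t_N$ up to an integer would cost at most a factor $2$ in item 4 when $N\le T$. When $N>T$ it would give one pull per player, the least possible.

## 4 Extended Majority Duels

### 4.1 Algorithm description

The factor $\log_2K$ in Theorem 1 comes from requiring every duel to succeed. In a knockout tournament, only one duel per round matters.

> **Algorithm 3: Extended Majority Duels**
>
> For $l=1,2,\dots$, until one arm remains:
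>
> 1. Set $\epsilon_l=\frac\epsilon4\left(\frac34\right)^{l-1}$ and $\eta_l=\delta/2^l$.
> 2. Pair the remaining arms in order of their indices. If their number is odd, the last one stays without playing.
> 3. For each pair $(c,k)$ in turn, run Duel$(c,k,\epsilon_l,\eta_l)$ and remove the loser.
>
> Output the remaining arm.

### 4.2 Analysis

**Theorem 2.** *Under the hypotheses of Theorem 1, Extended Majority Duels outputs an $\epsilon$-optimal arm with probability at least $1-\delta$. It always transmits at most $2N(K-1)$ bits and stops within $Ct^*$ draws, where $C$ is an absolute constant. Hence $S\ge N_\gamma/C$, which is of order $N$ when $N_\gamma=N$.*

*Proof.* At the start of round $l$, fix a remaining arm with the largest mean. Either it stays without playing, or Lemma 2 applies to its duel. So, with probability at least $1-\eta_l$, the largest remaining mean drops by at most $\epsilon_l$ in this round. Since $\sum_l\epsilon_l\le\epsilon$ and $\sum_l\eta_l\le\delta$, the first claim follows.

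Each duel removes one arm, so there are $K-1$ duels and at most $2N(K-1)$ bits. Round $l$ starts with $\lceil K/2^{l-1}\rceil$ arms and has fewer duels than arms, hence at most $K/2^{l-1}$ duels. By Lemma 3 and $\ln(2^l/\delta)\le l\ln(2/\delta)$, the number of draws is at most
$$\sum_{l\ge1}\frac K{2^{l-1}}\cdot\frac{105}{\epsilon_l^2}\ln\frac{2^l}\delta\le1680\,t^*\sum_{l\ge1}l\Big(\frac89\Big)^{l-1}=1680\cdot81\,t^* .$$
The bound on $S$ follows from (1). ∎

**Remark 5.** Theorem 1 of [7] presents $2N(K-1)\lceil\log_2K\rceil$ as a lower bound on the number of bits needed for a speed-up of order $N$. Its argument charges a full arm index for each message. Theorem 2 above shows that, for $K\ge3$, this bound fails once one-bit messages are allowed. We do not claim that $2N(K-1)$ bits is optimal.

## 5 Conclusion and future works

The guarantees announced in [7] cannot all hold for Distributed Median Elimination, but they all hold for a sequence of duels decided by a majority of majorities. The bounds on bits and draws are deterministic and do not depend on the order in which the players appear. We have not optimized the constants or run experiments.

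Two questions remain. The first is how few bits suffice for a speed-up of order $N$ when the activations are not controlled. The second concerns privacy, for which we prove no formal guarantee. A player needs to store only the current pair of arms and the number and sum of its ballots. However, when $N$ is so large that $a=1$, each vote is a randomized function of a single reward, and the information it reveals should be quantified.
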